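# The price of feasibility in PAC learning *k*-term-DNF formulas under butterfly distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Apolloni and Gentile showed that, for constant $k$, $k$-term-DNF formulas on $n$ variables are properly learnable in polynomial time under butterfly distributions of polynomial parameter $q$. We determine how the statistical cost of this task depends on the time allowed. For $1\le N\le q^{1/k}$ we give a proper learner that runs in time $n^{O(N)}$, uses $O(q\log n/(\varepsilon N^{k-1}))$ examples and tolerates malicious errors at rate $\Omega(\varepsilon N^k/q)$. Here $1/\varepsilon$ is polynomially bounded.

Under the randomized Exponential Time Hypothesis, both figures are optimal for proper learners up to polylogarithmic factors. This holds for $k\ge2$, for $\varepsilon$ below a constant, and for regularly growing $N\le\min\{n,q^{1/k}\}/\mathrm{polylog}\,n$. Thus polynomial time costs about $q/\varepsilon$ examples, whereas about $q^{1/k}/\varepsilon$ carry all the information needed. For $p$-smooth distributions we prove a similar gap, with a polynomial-time exponent determined only to within one.

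*Keywords:* Proper learning; Sample complexity; Malicious errors; Time–sample trade-offs; Exponential Time Hypothesis

## 1. Introduction

A learner in the PAC model [20] spends two resources, examples and computation, and may hope to save one by spending more of the other. Suppose that the target is a disjunction of three monomials. A patient learner can try every such formula and keep one that fits a small sample. A hurried learner can wait for examples so revealing that the monomials can be read off them one literal at a time. Such examples may be rare. We ask whether the wait is necessary, and what can be done between the two extremes.

With no assumption on the distribution, learning $k$-term-DNF formulas *properly*, that is, by hypotheses of the same form, is NP-hard for every $k\ge2$ [17]. Positive results therefore restrict the distribution [11, 18]. Apolloni and Gentile [2] proposed the broad family of *butterfly* distributions, in which adding $k$ compatible literals to a non-negligible monomial divides its probability by at most $q$.

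Their algorithm enumerates *discriminants*, small sets of literals that switch off all terms but one. It asks statistical queries of accuracy about $\varepsilon/q$ and tolerates malicious errors at a rate of the same order. Merely observing events of that probability takes about $q/\varepsilon$ examples, and $q$ may be any polynomial in $n$. They present the algorithm as giving up statistical power in return for feasibility, but they do not determine how much has to be given up.

We answer this question up to polylogarithmic factors, which the table omits.

| Running time | Examples | Malicious error rate, query accuracy |
|---|---|---|
| polynomial | $q/\varepsilon$ | $\varepsilon/q$ |
| $n^{O(N)}$ | $q/(\varepsilon N^{k-1})$ | $\varepsilon N^k/q$ |
| $n^{O(q^{1/k})}$ | $q^{1/k}/\varepsilon$ | $\varepsilon$ |

For constant $k\ge 2$ and polynomially bounded $q$ and $1/\varepsilon$, one algorithm attains every entry (Theorem 1). Under the randomized Exponential Time Hypothesis, and in the range of parameters given in the abstract, no entry of the first two rows can be improved (Theorem 2). This remains true if the target is monotone and the hypothesis may have any constant number of terms. The sample size in the last row is unconditionally optimal when $2\le q^{1/k}\le n/128$ and $\varepsilon\le 1/12$ (Theorem 3).

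For instance, take $k=3$, $q=n^{3/2}$ and a small constant $\varepsilon$. With unlimited time, $\Theta(\sqrt n\log n)$ examples are necessary and sufficient. Under the same hypothesis, a polynomial-time proper learner needs $n^{3/2-o(1)}$ examples, and with $n$ examples the best running time is $\exp(n^{1/4\pm o(1)})$.

The algorithm rests on two changes to the discriminant method.

- A discriminant holds one literal from each term to be switched off. A *thick* discriminant holds about $N$, and it is enough that any one of them fails.
- Literals are tested in groups of about $N$.

The events under test then become $N^k$ times more probable. A group test no longer decides whether a given literal belongs to a term. However, only $n^{O(N)}$ sets of literals are compatible with all the outcomes, and they can be listed.

For the lower bound we build a hard instance on about $N$ variables whose labels survive any $k-2$ bit flips. We add just enough noise to make its distribution a butterfly. A reduction can then label almost every example without knowing the target.

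Section 2 fixes the model. Section 3 introduces thick discriminants, and Section 4 presents the algorithm. Section 5 gives the lower bounds and a comparison with earlier work. Section 6 lists what remains open.

## 2. Preliminaries

### 2.1. The learning problem

We identify a formula with the set of points of $\{0,1\}^n$ that satisfy it, and a monomial with its set of literals. Inclusions and differences between monomials refer to sets of literals. For a set $S$ of literals, $\neg S$ is the event that some literal of $S$ is false, and $S^c$ is the set of negations of the literals of $S$. We write $c\div h$ for the set of points where $c$ and $h$ differ. Logarithms are binary.

We separate the number $k$ of terms from the number $j$ of literals in the butterfly condition.

**Definition 1** (after [2]). A distribution $P$ on $\{0,1\}^n$ is $\mathrm{but}(j,q;\alpha)$ if
$$P(\mu\wedge I)\ge P(\mu)/q$$
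for every monomial $\mu$ with $P(\mu)\ge\alpha$ and every set $I$ of at most $j$ literals such that $\mu\wedge I$ is satisfiable.

The learning problem of [2] has $j=k$, polynomial $q$ and $\alpha=n^{-\omega(1)}$. A distribution is *$p$-smooth* if $P(v')\ge pP(v)$ for all neighbouring points $v,v'$. This is the same as being $\mathrm{but}(1,1+1/p;0)$.

A *proper learner* knows $n,q,\varepsilon,\delta$ and receives examples $(v,c(v))$, where $v$ is drawn from $P$ and $c$ has at most $k$ terms. With probability at least $1-\delta$ it must return a DNF $h$ with at most $k$ terms and $P(c\div h)<\varepsilon$. We also consider two weaker sources of data.

- With *malicious errors of rate $\eta$* [15], each successive example is, independently with probability $\eta$, replaced by a pair chosen by an adversary. The adversary knows $c$, $P$ and the past.
- With *statistical queries of accuracy $\tau$* [14], the learner names an event concerning $(v,c(v))$ and receives its probability within $\pm\tau$. The time needed to evaluate the event counts as running time.

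Our lower bounds apply to an easier task.

**Definition 2.** For $K\ge k$, a *$K$-learner* may output any DNF with at most $K$ terms. It need only succeed with probability $1/2$, on monotone $k$-term-DNF targets, under $\mathrm{but}(j,q;0)$ distributions.

Throughout, $k\ge2$, $j\ge1$ and $K$ are constants, and asymptotic notation may hide dependence on them.

### 2.2. Complexity background

The *randomized Exponential Time Hypothesis* (rETH) says that, for some $a>0$, no bounded-error algorithm solves 3-SAT in time $2^{an}$ on $n$ variables. By the sparsification lemma [13], it rules out time $2^{o(V)}$ on formulas with $V$ clauses.

A *label cover* instance consists of a bipartite graph $(U,U',E)$, alphabets $\Sigma,\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labelling $A$ satisfies $e=(u,w)$ if $\pi_e(A(u))=A(w)$. The *value* of the instance is the largest fraction of edges satisfied by a labelling.

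**Fact 1** (Bafna, Minzer and Vyas [4, Theorem 1.2]). *For every $\sigma>0$ there is a polynomial-time reduction from 3-CNF formulas of size $V$ to label cover instances of size $V(\log V)^{O_\sigma(1)}$ with alphabets of size $O_\sigma(1)$. Satisfiable formulas yield value $1$, and unsatisfiable formulas yield value at most $\sigma$.*

## 3. Butterfly distributions and thick discriminants

In this section and the next, $P$ is $\mathrm{but}(j,q;\alpha)$, $0<\varepsilon\le1$, and $N$ is a positive integer with $N^j\le q$. Put
$$r=\lceil k/j\rceil,\qquad M=jrN,\qquad W=3^{k+1}kM,\qquad \theta=\frac{N^j}{q},\qquad \beta=\frac{\varepsilon\,\theta^r}{2^{k+4}k}.$$
Thus $W=O(N)$ and $\theta\le1$. We assume that
$$\alpha\le\frac{\varepsilon}{2^{k+4}k\,n^{2k}q^r}.\tag{1}$$
This always holds for $\alpha=0$. It also holds for large $n$ in the poly-relaxed setting of [2], where $q$ and $1/\varepsilon$ are polynomial and $\alpha=n^{-\omega(1)}$.

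### 3.1. Falsifying several long monomials

The negation of a satisfiable monomial is a disjoint union of at most $n$ monomials on the same variables: classify points by their first false literal. We use this decomposition twice below.

**Lemma 1.** *Let $S_1,\dots,S_{k'}$, with $k'\le k$, be satisfiable monomials of $M$ literals each, on pairwise disjoint sets of variables. Let $R$ be a disjoint union of at most $n^k$ monomials that mention none of these variables. Then*
$$P(R\wedge\neg S_1\wedge\dots\wedge\neg S_{k'})\ge\theta^r\left(2^{-k}P(R)-n^{2k}q^r\alpha\right).$$

**Proof.** For some $Y\subseteq\{1,\dots,k'\}$ the event
$$F=R\wedge\bigwedge_{i\notin Y}\neg S_i\wedge\bigwedge_{i\in Y}S_i$$
has probability at least $2^{-k}P(R)$. If $Y$ is empty we are done. Otherwise let $S=\bigcup_{i\in Y}S_i$. Write $R\wedge\bigwedge_{i\notin Y}\neg S_i$ as a disjoint union of at most $n^{2k}$ satisfiable monomials $\mu$, none of which mentions a variable of $S$.

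Choose $jr$ disjoint $N$-element subsets of $S$ so that every $S_i$ with $i\in Y$ contains at least one of them. This is possible because $|Y|\le jr$ and $|S_i|=jrN$. There are $N^{jr}$ sets $I$ that consist of one literal from each subset. For each $\mu$ and $I$ put
$$\mu_I=\mu\wedge(S\setminus I)\wedge I^c.$$
These events are pairwise disjoint, and each implies $R\wedge\neg S_1\wedge\dots\wedge\neg S_{k'}$.

The monomial $\mu\wedge(S\setminus I)$ has probability at least $P(\mu\wedge S)$. We reach $\mu_I$ from it by adding $r$ batches of $j$ literals. If $P(\mu\wedge S)\ge q^r\alpha$, Definition 1 applies to every batch and gives $P(\mu_I)\ge q^{-r}P(\mu\wedge S)$. Hence, in all cases,
$$P(\mu_I)\ge q^{-r}\left(P(\mu\wedge S)-q^r\alpha\right).$$
Summing over $\mu$ and $I$ gives at least $\theta^r(P(F)-n^{2k}q^r\alpha)$. □

### 3.2. Thick discriminants

The next definition extends the discriminants of [1, 2, 7, 11].

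**Definition 3.** Let $t$ be a term of $c$, and let $\Delta$ be a conjunction of at most $k-1$ clauses with at most $W$ literals each. We call $\Delta$ a *thick discriminant* of $t$ if there is a set $\Lambda\subseteq t$ with $|t\setminus\Lambda|\le W$ such that, for every set $S$ of exactly $W$ literals:

(i) if $S\subseteq\Lambda$, then $c\wedge\Delta\wedge\neg S$ is empty;

(ii) if $S\cap\Lambda=\emptyset$, then $P(c\wedge\Delta\wedge\neg S)\ge\beta$.

Two terms may differ in only a few literals, so one cannot always be switched off in $N$ different ways while the other stays true. We get around this by ordering the terms according to their long parts. Each term is then needed only at the points where it is minimal among the satisfied terms.

**Lemma 2.** *Let $h^*$ be the disjunction of those terms of $c$ that have a thick discriminant. Then $P(c\div h^*)\le\varepsilon/8$.*

**Proof.** Discard any unsatisfiable terms of $c$, and call the others $t_1,t_2,\dots$. The *type* of a variable records, for each term, whether the variable occurs in it plain, negated or not at all. Variables of the same type form a *cell*, so there are at most $3^k$ cells. A cell is *large* if it has at least $kM$ variables, and *small* otherwise.

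In each large cell $Z$ fix disjoint groups $Z_1,\dots,Z_k$ of $M$ variables. Let $G$ be the union of all these groups and of all the small cells. Then $|G|\le3^kkM=W/3$.

Let $\Lambda_i$, $s_i$ and $g_i$ be the parts of $t_i$ on the large cells, on the small cells and on $G$, respectively. Thus $t_i=\Lambda_i\cup s_i$ and $s_i\subseteq g_i$. Define
$$R_i=t_i\wedge\bigwedge_{l:\ \Lambda_l\subsetneq\Lambda_i}\neg s_l,\qquad\qquad\Delta_i=\bigwedge_{l:\ \Lambda_l\not\supseteq\Lambda_i}\neg g_l.$$

The events $R_i$ cover $c$. To see this, take a point of $c$ and choose a satisfied term $t_i$ with $\Lambda_i$ minimal under inclusion. If $\Lambda_l\subsetneq\Lambda_i$, the point satisfies $\Lambda_l$ but not $t_l$, so it falsifies $s_l$.

It therefore suffices to show that $\Delta_i$ is a thick discriminant of $t_i$, with $\Lambda=\Lambda_i$, whenever $P(R_i)\ge\varepsilon/(8k)$. The size conditions follow from $|G|\le W$.

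*Condition (i).* A point of $c\wedge\Delta_i$ satisfies some $t_l$, and hence $g_l$. By the definition of $\Delta_i$ we have $\Lambda_l\supseteq\Lambda_i$. So the point satisfies every $S\subseteq\Lambda_i$.

*Condition (ii).* Let $S$ consist of $W$ literals outside $\Lambda_i$. At most $2W/3$ of them are on variables of $G$. So we can choose $S'\subseteq S$ with $M$ literals, all on variables outside $G$. These variables lie in large cells, so no literal of $S'$ belongs to $t_i$.

We form a list of monomials whose failure, together with $R_i$, implies $c\wedge\Delta_i\wedge\neg S$. If $t_i\wedge S'$ is unsatisfiable, then $R_i$ already implies $\neg S$. Otherwise $S'$ involves $M$ distinct variables that $t_i$ does not mention, and we put $S'$ on the list.

Next consider each $l$ with $\Lambda_l\not\supseteq\Lambda_i$.

- If $\Lambda_l\subsetneq\Lambda_i$, then $R_i$ implies $\neg s_l$ and hence $\neg g_l$.
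- Otherwise some literal of $\Lambda_l\setminus\Lambda_i$ lies on a large cell $Z$, and $t_l$ mentions all of $Z$ with one sign. If $t_i$ mentions $Z$ with the opposite sign, then $R_i$ implies $\neg g_l$. If not, $t_i$ does not mention $Z$. In that case we put on the list the part of $t_l$ on $Z_l$, which is a subset of $g_l$.

The list has at most $k$ monomials of $M$ literals each, on pairwise disjoint sets of variables. None of these variables occurs in $t_i$ or in a small cell. On the other hand, $R_i$ is a disjoint union of at most $n^k$ monomials on the variables of $t_i$ and of the small cells. Lemma 1 and (1) give
$$P(c\wedge\Delta_i\wedge\neg S)\ge\theta^r\left(\frac{\varepsilon}{2^{k+3}k}-\frac{\varepsilon}{2^{k+4}k}\right)=\beta.\qquad\square$$

## 4. The learning algorithm

### 4.1. Outline of the algorithm

The algorithm draws two samples of size $m$, one after the other. We write $\varphi_1$ and $\varphi_2$ for the frequencies observed in them.

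```
THICK_LEARNING
  T = ∅
  for each conjunction Δ of ≤ k−1 clauses of ≤ W literals
      H = { S : S is a set of W literals and
                φ1(label = 1, Δ, ¬S) > β/4 }
      for each A in SPLIT(H) and each set B of ≤ W literals
          add the monomial A ∪ B to T
  return a disjunction h of ≤ k members of T
         that minimizes φ2(h ≠ label)
end
```

When $\Delta$ is a thick discriminant, $H$ should contain no $W$-subset of $\Lambda$ and every $W$-subset of its complement. We know nothing about the sets that meet both sides. The subroutine SPLIT recovers a short list containing $\Lambda$ from this partial information.

### 4.2. The subroutine and its analysis

Number the $2n$ literals, and let $L_i$ consist of the first $i$. A set $A\subseteq L_i$ *splits* $L_i$ if no $W$-subset of $A$ is in $H$ and every $W$-subset of $L_i\setminus A$ is in $H$. Such splits are instances of the sparse–dense partitions of Feder, Hell, Klein and Motwani [10], and the counting argument below is theirs.

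```
SPLIT(H)
  F = {∅}
  for i = 1, ..., 2n
      F = F ∪ { A ∪ {i-th literal} : A in F }
      delete from F the sets that do not split L_i
  return F
end
```

**Lemma 3.** *For every $H$, SPLIT returns all the sets that split $L_{2n}$. There are at most $(2n+1)^{2W}$ of them, and the running time is $n^{O(W)}$.*

**Proof.** If $A$ splits $L_i$, then $A\cap L_{i-1}$ splits $L_{i-1}$. This proves correctness by induction.

Suppose that $A$ and $A'$ both split $L_i$. A $W$-subset of $A\setminus A'$ would lie both inside and outside $H$. Hence $|A\setminus A'|<W$, and likewise $|A'\setminus A|<W$. So at most $(2n+1)^{2W}$ sets survive each round. Each set is checked in time $n^{O(W)}$. □

### 4.3. The cost of learning

**Theorem 1.** *Let $N^j\le q$ and assume (1). THICK_LEARNING properly learns $k$-term-DNF formulas under $\mathrm{but}(j,q;\alpha)$ distributions with*
$$m=O\!\left(\frac{N\log n+\log(1/\delta)}{\varepsilon}\left(\frac{q}{N^j}\right)^{\lceil k/j\rceil}\right),$$
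*in time $n^{O(N)}m$. It tolerates malicious errors of rate $\beta/32=\Omega(\varepsilon(N^j/q)^{\lceil k/j\rceil})$. It can also be run with $n^{O(N)}$ statistical queries of accuracy $\beta/4$ in place of the samples.*

**Proof.** There are $n^{O(N)}$ choices of $\Delta$, $S$ and $B$. By Lemma 3, the set $T$ and the set of candidate hypotheses have size $n^{O(N)}$, whatever the data. This gives the running time.

We use the following Chernoff bounds for $m$ independent trials. An event of probability at most $a$ has frequency above $2a$ with probability at most $e^{-am/3}$. An event of probability at least $a$ has frequency below $a/2$ with probability at most $e^{-am/8}$.

Call a frequency *clean* if it is computed before the adversary's replacements. Take $m$ to be a large enough constant times $(N\log n+\log(1/\delta))/\beta$. With probability at least $1-\delta/2$, both of the following hold:

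- at most a fraction $\beta/16$ of each sample is replaced;
- every event $c\wedge\Delta\wedge\neg S$ of probability at least $\beta$ has clean frequency at least $\beta/2$ in the first sample.

Let $\Delta$ be a thick discriminant of a term $t$. The observed frequency is at most $\beta/16$ in case (i) of Definition 3, and at least $7\beta/16$ in case (ii). Hence $\Lambda$ splits $L_{2n}$, and $t=\Lambda\cup(t\setminus\Lambda)$ is added to $T$. The formula $h^*$ of Lemma 2 is therefore a candidate.

The candidates are fixed before the second sample is drawn. So, except with probability $\delta/2$, the clean error frequency of $h^*$ is at most $\varepsilon/4$, and that of every candidate with error at least $\varepsilon$ is at least $\varepsilon/2$. Replacements move each frequency by at most $\varepsilon/16$. The returned hypothesis thus has error below $\varepsilon$.

With queries of accuracy $\beta/4$, the answers in cases (i) and (ii) are at most $\beta/4$ and at least $3\beta/4$, respectively. Again $h^*$ is a candidate, and the output has error at most $\varepsilon/8+\beta/2<\varepsilon$. □

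## 5. The cost cannot be lowered

### 5.1. A hard instance with stable labels

We need an instance in which each positive example satisfies $k-1$ of the $k$ terms. This is the pattern of rainbow-colourable hypergraphs, whose hardness was studied by Guruswami and Lee [12]. Hardness against any constant number of terms is known for unrestricted distributions [16], and redundant encodings were used against local changes in [3]. We give a direct construction, because we need stable labels, a constant gap and nearly linear size together.

**Lemma 4.** *There are constants $\gamma\in(0,1)$ and $C_0\ge 1$, and a polynomial-time algorithm, with the following property. Given a 3-CNF formula $\phi$ with $V$ clauses, $V$ large, the algorithm lists a distribution $D$ on $\{0,1\}^b\times\{0,1\}$, where $b\le V\log^{C_0}V$, such that:*

*(i) if $\phi$ is satisfiable, there is a monotone $k$-term-DNF $f$ with $f(x')=\chi$ whenever $(x,\chi)$ is in the support of $D$ and $x'$ is within Hamming distance $k-2$ of $x$;*

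*(ii) if $\phi$ is unsatisfiable, every DNF with at most $K$ terms has error at least $\gamma$ on $D$.*

**Proof.** Put $\ell=\lceil k\ln(4K)\rceil$ and apply Fact 1 with $\sigma=1/(32K^2\ell^2)$. Delete isolated vertices and take $4K$ disjoint copies of the instance. The value is unchanged, and each $u\in U$ now meets at most a fraction $1/(4K)$ of the edges.

The variables are $x_{u,a,i,l}$, for $u\in U$, $a\in\Sigma$, $1\le i\le k$ and $1\le l\le k-1$. The distribution $D$ produces each of the following with probability $1/2$. Variables that are not set to $0$ are set to $1$.

- *A positive example.* Choose a uniform edge $(u,w)$ and a uniform map $\omega:\Sigma\to\{1,\dots,k\}$. Set $x_{u,a,\omega(a),l}=0$ for all $a$ and $l$.
- *A negative example.* Choose a uniform edge $e=(u,w)$, then a uniform edge $e'=(u',w)$ at the same $w$, and a uniform subset $B\subseteq\Sigma'$. For all $i$ and $l$, set $x_{u,a,i,l}=0$ when $\pi_e(a)\in B$, and set $x_{u',a,i,l}=0$ when $\pi_{e'}(a)\notin B$.

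The alphabets have constant size, so $D$ can be listed in polynomial time and $b$ is as claimed.

(i) Let $A$ satisfy every edge, and put
$$f=\bigvee_{i=1}^k\ \bigwedge_{u,l}x_{u,A(u),i,l}.$$
A positive example satisfies all the terms except the one with index $\omega(A(u))$. The terms have disjoint variables, so one of these $k-1$ terms survives any $k-2$ flips.

In a negative example, $\pi_e(A(u))=\pi_{e'}(A(u'))$. Whether or not this symbol is in $B$, every term has at least $k-1$ false variables. So every term remains false after $k-2$ flips.

(ii) A DNF that accepts less than half of the positive mass has error at least $1/4$. Otherwise one of its terms, $t$, accepts a fraction at least $1/(2K)$ of that mass. This term has no negated variable, since any given variable is $0$ on at most a fraction $1/(4K)$ of the positive mass.

Let $L(u)$ be the set of symbols $a$ such that $t$ contains some $x_{u,a,i,l}$. Call $u$ *light* if $|L(u)|\le\ell$. Given $u$, the term accepts a positive example with probability at most $(1-1/k)^{|L(u)|}$. This is at most $1/(4K)$ unless $u$ is light. So the end $u$ of a uniform edge is light with probability at least $1/(4K)$.

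In a negative example, $e$ and $e'$ are independent and identically distributed given $w$. By convexity, $u$ and $u'$ are both light with probability at least $1/(16K^2)$.

Let $p_0$ be the probability that both are light and that $\pi_e(L(u))$ meets $\pi_{e'}(L(u'))$. Consider the following random labelling, in which arbitrary symbols are used for empty lists. Each $u$ receives a uniform member of $L(u)$. Each $w$ independently chooses a uniform edge $e'=(u',w)$ and a fresh uniform $a'\in L(u')$, and receives $\pi_{e'}(a')$. The expected fraction of satisfied edges is at least $p_0/\ell^2$. Therefore $p_0\le\ell^2\sigma=1/(32K^2)$.

Thus, with probability at least $1/(32K^2)$, both vertices are light and their projected lists are disjoint. Given this, with probability at least $4^{-\ell}$ the set $B$ avoids $\pi_e(L(u))$ and contains $\pi_{e'}(L(u'))$. Then no variable of $t$ is set to $0$, and the negative example is accepted. We may take $\gamma=4^{-\ell}/(64K^2)$. □

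### 5.2. Turning the instance into a butterfly

Suppose that
$$V\le n,\qquad b\le n/2,\qquad(2b)^j\le q,\qquad2^{-n/2}\le\varepsilon\le\gamma/6.\tag{2}$$
Let $s\ge0$ be the integer with $6\varepsilon/\gamma\le2^{-s}<12\varepsilon/\gamma$; then $s\le n/2$. Put $q_0=q/2^j$. Let $\nu$ be the distribution on $\{0,1\}^b$ with
$$\nu(\xi)\ \propto\ q_0^{-\lceil|\xi|/j\rceil},$$
where $|\xi|$ is the Hamming weight.

A *draw* consists of four independent parts: $(x,\chi)$ from $D$, $\xi$ from $\nu$, a uniform $y\in\{0,1\}^s$ and a uniform $z\in\{0,1\}^{n-b-s}$. Let $P$ be the law of the point $(x\oplus\xi,y,z)$. If $\phi$ is satisfiable, the target is
$$c(x',y,z)=f(x')\wedge y_1\wedge\dots\wedge y_s,$$
which is a monotone $k$-term-DNF.

Call a draw *doubtful* if $y=1^s$ and $|\xi|\ge k-1$. By Lemma 4(i), every other draw can be labelled without knowing $f$: the label is $\chi$ if $y=1^s$, and $0$ otherwise. Put
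$$r'=\left\lceil\frac{k-1}{j}\right\rceil,\qquad\lambda=\frac{24\varepsilon}{\gamma}\left(\frac{(2b)^j}{q}\right)^{r'}.$$

**Lemma 5.** *The distribution $P$ is $\mathrm{but}(j,q;0)$. Moreover $\nu(0)\ge1/3$, and a draw is doubtful with probability at most $\lambda$.*

**Proof.** Changing at most $j$ bits of $\xi$ changes $\lceil|\xi|/j\rceil$ by at most one. Hence $P(v')\ge P(v)/q_0$ whenever $v$ and $v'$ differ in at most $j$ bits. Given $\mu$ and $I$ as in Definition 1, map each point of $\mu$ into $\mu\wedge I$ by making the literals of $I$ true. This map changes at most $j$ bits and is at most $2^j$-to-one. So $P(\mu\wedge I)\ge P(\mu)/(2^jq_0)=P(\mu)/q$.

Let $\vartheta=b^j/q_0=(2b)^j/q\le1$. Before normalization, the vectors of Hamming weight $i$ have total mass
$$\binom bi q_0^{-\lceil i/j\rceil}\le\frac{\vartheta^{\lceil i/j\rceil}}{i!}.$$
The normalizing sum therefore lies between $1$ and $3$. Since $k-1\ge1$, the weights $i\ge k-1$ contribute at most $2\vartheta^{r'}$. Finally, $y=1^s$ with probability below $12\varepsilon/\gamma$. □

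Case (a) of the next lemma uses an idea of Blanc, Koch, Strassle and Tan [6]: a reduction can enumerate the labels that it cannot compute. Here only the doubtful labels have to be enumerated.

**Lemma 6.** *Assume (2). Suppose that a $K$-learner runs in time $T$ on parameters $n,q,\varepsilon$, and that it either*

*(a) uses at most $m$ error-free examples, or*

*(b) tolerates malicious errors of some rate $\eta\ge\lambda$, or*

*(c) uses only statistical queries of some accuracy $\tau\ge2\lambda$.*

*Then there is a randomized test that never accepts an unsatisfiable $\phi$ and accepts a satisfiable $\phi$ with probability at least $1/6$. Its running time is $\mathrm{poly}(T,n,q,1/\varepsilon)$, multiplied by $2^{10\lambda m}$ in case (a).*

**Proof.** Every run of the learner is stopped after $T$ steps. Whenever a run returns a DNF $h$ with at most $K$ terms, we choose a uniform $z$ and compute the error of $h(\cdot,1^s,z)$ on $D$ exactly. We accept if it is below $\gamma$. By Lemma 4(ii), an unsatisfiable formula is never accepted.

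Now let $\phi$ be satisfiable and suppose that $P(c\div h)<\varepsilon$. The event that $\xi=0$ and $y=1^s$ has probability at least $2\varepsilon/\gamma$. Hence the error of $h(\cdot,1^s,z)$ on $D$, averaged over $z$, is below $\gamma/2$. So we accept with probability at least $1/2$. It remains to supply the learner with data.

(a) Make $m$ draws, and reject if more than $10\lambda m$ of them are doubtful. By Markov's inequality this happens with probability at most $1/10$. Otherwise run the learner once for each labelling of the doubtful draws. One of these labellings is correct. We therefore accept with probability at least $(1/2-1/10)/2=1/5$.

(b) Write the law of a correctly labelled example as $Q=(1-\lambda_0)Q_0+\lambda_0Q_1$. Here $\lambda_0\le\lambda$ is the probability of a doubtful draw, and $Q_1$ is the law given such a draw. Let $\bar Q_1$ be $Q_1$ with the label reversed.

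To produce an example, make a draw. If it is doubtful, output its point with a uniform label. If it is not, then with probability $1/2$ output its point with the known label, and otherwise start again. The output has law
$$\frac{(1-\lambda_0)Q_0+\lambda_0(Q_1+\bar Q_1)}{1+\lambda_0}=\frac{Q+\lambda_0\bar Q_1}{1+\lambda_0}.$$
Since $\eta\ge\lambda_0$, this equals $(1-\eta)Q+\eta Q'$ for some distribution $Q'$. An adversary of rate $\eta$ can produce it, so the learner succeeds with probability at least $1/2$.

(c) Label every doubtful draw $0$. The resulting law is within $\lambda$ of $Q$ in total variation. Answer each query from $O(\lambda^{-2}\log (2T))$ fresh draws. With probability at least $9/10$, all the answers are within $2\lambda$ of the truth. We then accept with probability at least $1/5$, as in (a).

In all cases the random choices can be simulated with fair coins in the stated time, with total statistical error below $1/30$. □

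### 5.3. The trade-off

Call positive integer functions $q(n)$, $1/\varepsilon(n)$ and $N(n)$ *regular* if they are polynomially bounded, are computable in time $\mathrm{poly}(n)$, and satisfy $N(n)\le N(n+1)\le2N(n)$.

**Theorem 2.** *Assume rETH. There are constants $C$ and $\varepsilon_0>0$, depending only on $k$ and $K$, with the following property. Let $q,1/\varepsilon,N$ be regular, with $\varepsilon\le\varepsilon_0$, and put*
$$\tilde N=N\log^Cn,\qquad\tilde\beta=\varepsilon\left(\tilde N^j/q\right)^{\lceil(k-1)/j\rceil}.$$
*Suppose that $\tilde N\le\min\{n,q^{1/j}\}$ for large $n$. Then no $K$-learner with running time $n^{O(N)}$ has any one of the following properties for all large $n$:*

*(a) it uses at most $N/\tilde\beta$ error-free examples;*

*(b) it tolerates malicious errors of rate $\tilde\beta$;*

*(c) it uses only statistical queries of accuracy $\tilde\beta$.*

**Proof.** Take $C=C_0+3$ and $\varepsilon_0=\gamma/6$. Given $\phi$ with $V$ clauses, find by successive trials the least $n$ with $N(n)\log^2n\ge V$. Then $n\to\infty$ with $V$. By minimality and regularity, $N\log^2n\le4V$ for large $V$. Consequently
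$$n^{O(N)}=2^{O(V/\log n)}=2^{o(V)}.$$

We have $V\le\tilde N\le n$, and so $b\le V\log^{C_0}V\le\tilde N/\log n$. For large $V$, therefore, (2) holds and
$$\lambda\le\frac{24}{\gamma}\left(\frac{2}{\log n}\right)^{jr'}\tilde\beta\le\frac{\tilde\beta}{2}.$$
Lemma 6 applies in each of the three cases, with $10\lambda m\le5N$ in case (a). A constant number of repetitions decides $\phi$ in time $n^{O(N)}=2^{o(V)}$, contradicting rETH. □

The exponents $\lceil k/j\rceil$ and $\lceil(k-1)/j\rceil$ are equal unless $j$ divides $k-1$. Outside that case, Theorems 1 and 2 match up to polylogarithmic factors. In particular they match for $j=k$, where both exponents are $1$. This gives the first two rows of the table in Section 1. The trade-off can also be read in the other direction.

**Corollary 1.** *Let $j=k$ and $q=\lceil n^a\rceil$, with rational $0<a\le k$. Let $\varepsilon$ be as in Theorem 2, let $\delta=1/2$, and assume (1). Allow $n^u/\varepsilon$ examples, where $a/k<u<a$, and put*
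$$\kappa=\frac{a-u}{k-1}.$$
*Proper learning is possible in time $\exp(n^{\kappa+o(1)})$. Under rETH it is impossible in time $\exp(n^{\kappa'})$ for every constant $\kappa'<\kappa$.*

**Proof.** Note that $0<\kappa<a/k\le1$. For the upper bound use Theorem 1 with $N=\lceil n^\kappa\log^2n\rceil$. For the lower bound we may take $\kappa'$ positive and rational. Theorem 2 applies with $N=\lceil n^{\kappa'}\rceil$, and for large $n$ we have $N/\tilde\beta=n^{a-(k-1)\kappa'-o(1)}/\varepsilon\ge n^u/\varepsilon$. □

At the polynomial-time end, a weaker assumption already gives the same power of $q$.

**Corollary 2.** *Assume $\mathrm{RP}\ne\mathrm{NP}$. Let $q=\lceil n^a\rceil$ with rational $a>0$, let $\varepsilon$ be as in Theorem 2, and fix $0<\zeta<1$. With $r'=\lceil(k-1)/j\rceil$, no polynomial-time $K$-learner uses at most $q^{r'-\zeta}/\varepsilon$ examples for all large $n$. The same holds for tolerating malicious rate $\varepsilon q^{\zeta-r'}$, and for using only queries of that accuracy.*

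**Proof.** Take $n=V^d$ for a sufficiently large integer constant $d$. For large $V$, (2) holds and $2\lambda\le\varepsilon q^{\zeta-r'}$. Lemma 6 then puts 3-SAT in RP. □

The other end of the trade-off needs no assumption. Its proof is in Appendix A.

**Theorem 3.** *Let $\rho=\lfloor q^{1/j}\rfloor$, and suppose that $2\le\rho\le n/128$ and $2^{-n/2}\le\varepsilon\le1/12$. Learning a single monotone monomial with probability $1/2$ under $\mathrm{but}(j,q;0)$ distributions requires $\Omega(\rho\log(n/\rho)/\varepsilon)$ examples, whatever the running time and the form of the hypothesis.*

Theorem 1 with $N=\rho$ and constant $\delta$ uses $O(\rho\log n/\varepsilon)$ examples. This matches Theorem 3 up to a constant factor when $\rho\le n^{1-\Omega(1)}$.

**Remark 1.** For $p$-smooth distributions we have $j=1$, and the two exponents differ by one. Let $1/p$ be a fixed power of $n$, and let $\varepsilon$ be a small constant. With unlimited time, $O(p^{-1}\log n)$ examples suffice. In polynomial time, $O(p^{-k}\log n)$ suffice. Unless $\mathrm{RP}=\mathrm{NP}$, no polynomial-time proper learner achieves an exponent below $k-1$. So a polynomial gap exists for every $k\ge3$. In this case $\nu$ simply flips each bit independently.

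### 5.4. Comparison with earlier work

For general $k$-term-DNF formulas, Apolloni and Gentile obtain query accuracy and malicious error rate of order $\varepsilon/(kq)$ [2, Theorem 6 and Corollary 3]. The only limit on the error rate that they quote is the information-theoretic one, of order $\varepsilon$ [15]. Theorem 2 shows that, under rETH, their figures are within polylogarithmic factors of the best possible for polynomial-time proper learning. Theorem 1 recovers the whole missing factor $q$ as the time grows. We do not improve the degree of their polynomial running time.

The hardness results of Pitt and Valiant [17] and of Khot and Saket [16] concern unrestricted distributions. There, no polynomial sample size makes proper learning feasible, so those results do not locate a threshold.

Gaps between statistical and computational sample complexity were first obtained from cryptographic assumptions [9, 19], and later from other average-case assumptions [8]. The closest result is that of Blanc, Koch, Strassle and Tan [6], who derive sharp gaps from worst-case assumptions. Their classes are built for the purpose from NP verifiers. Their lower bounds hold for arbitrary hypotheses, which ours do not. Our results concern a standard concept class and a previously studied family of distributions, and they determine the curve between polynomial time and exhaustive search.

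## 6. Conclusions and open problems

Under butterfly distributions, multiplying the logarithm of the running time by $N$ divides the required sample size by about $N^{k-1}$. It also multiplies the tolerable malicious error rate by about $N^k$. Thick discriminants achieve both gains. Under rETH, and in the range of Theorem 2, no proper learner does substantially better.

Besides the polylogarithmic factors, three questions remain.

(i) When $j$ divides $k-1$, our exponents differ by one. In particular, where between $k-1$ and $k$ is the polynomial-time exponent for $p$-smooth distributions?

(ii) How much can be saved by hypotheses that are not DNF formulas with a constant number of terms?

(iii) Our algorithm tolerates random classification noise through the statistical query simulation of [14]. We have not determined the optimal sample size in that model.

## Appendix A

**Proof of Theorem 3.** We use the packing method of Benedek and Itai [5]. Form $\rho$ blocks of $B=\lfloor n/(2\rho)\rfloor\ge64$ variables $x_{i,1},\dots,x_{i,B}$. Let $P$ be the product distribution in which each of these variables is $0$ with probability $1/\rho$, and all other variables are uniform. Every literal has probability at least $1/\rho$, so $P$ is $\mathrm{but}(j,q;0)$.

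Choose $s$ with $12\varepsilon\le2^{-s}<24\varepsilon$. Since $s\le n/2$, we can pick $s$ of the uniform variables, $y_1,\dots,y_s$. For $a\in\{1,\dots,B\}^\rho$ put
$$c_a=y_1\cdots y_s\;x_{1,a_1}\cdots x_{\rho,a_\rho}.$$

At most $2^\rho B^{\rho/2}$ words lie at Hamming distance less than $\rho/2$ from a given word. A greedy choice therefore gives a set $\mathcal C$ of at least $(B/4)^{\rho/2}\ge16$ words at mutual distance at least $\rho/2$. For distinct $a,a'\in\mathcal C$,
$$P(c_a\div c_{a'})\ge2\cdot2^{-s}\left(1-\tfrac1\rho\right)^\rho\left(1-\left(1-\tfrac1\rho\right)^{\rho/2}\right)\ge\frac{2^{-s}}{6}\ge2\varepsilon.$$
So a hypothesis has error below $\varepsilon$ for at most one of these targets.

Choose $a$ uniformly from $\mathcal C$ and draw $m$ examples. With probability at least $3/4$, at most $96\varepsilon m$ of them have $y=1^s$. All the others are labelled $0$ by every target. Once such unlabelled points and the learner's coins are fixed, at most $2^{96\varepsilon m}$ outputs are possible. The probability of success is thus at most $1/4+2^{96\varepsilon m}/|\mathcal C|$.

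For this to reach $1/2$ we need $2^{96\varepsilon m}\ge|\mathcal C|/4\ge|\mathcal C|^{1/2}$. Hence $m\ge\rho\log(B/4)/(384\varepsilon)$. □
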